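# CONVEX ORDERING AND AN ENTROPY SUM RULE FOR CIRCULAR ENSEMBLES WITH POISSON INITIAL CONDITIONS

Claude

*Autonomous unpublished manuscript*

> We study unitary matrices $DS$, where $D$ is diagonal with independent uniform phases and $S$ is any unitary matrix independent of $D$. For $\beta=1,2,4$ this class contains the circular Dyson Brownian motion model with Poisson initial conditions. The number of levels in an arc, and the spacings of every order, are shown to be smaller in convex order than those of independent points. When $S$ is distributed according to the Poisson kernel, they are monotone along the whole transition from Poisson statistics to the circular ensemble, at every matrix size. For all $S$, the mean entropy of the eigenvectors is shown to equal an explicit integral of the number variance. For this class of matrices, this proves the Bogomolny–Giraud relation $D_1+\chi=1$, with the compressibility $\chi$ averaged logarithmically over scales. For the Dyson model, domination by the Poisson distribution and a form of the sum rule are extended to all $\beta>0$. Monotonicity of the spacings in Dyson's time parameter is not proved.

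## 1 Introduction

In the circular Dyson Brownian motion model [1], $N\ge2$ points $z_j=e^{ix_j}$ diffuse with generator

$$
\mathcal L=\frac1\beta\,\mathcal D+\mathcal F,\qquad 
\mathcal D=\sum_j\frac{\partial^2}{\partial x_j^2},\qquad 
\mathcal F=\frac12\sum_{j\ne k}\cot\frac{x_j-x_k}{2}\,\frac{\partial}{\partial x_j}.
\tag{1.1}
$$

The distribution at time $\tau$ is determined by $\langle\Phi\rangle_\tau=\langle e^{\tau\mathcal L}\Phi\rangle_0$ for symmetric Laurent polynomials $\Phi$. Poisson initial conditions mean that the points start independent and uniform. As $\tau\to\infty$ they approach the circular $\beta$ ensemble. This is a standard model for the levels of a quantum system passing from integrability to chaos.

For $\beta=1,2,4$ the points are the eigenvalues of

$$
U=DS,\qquad D=\operatorname{diag}(e^{i\phi_1},\dots,e^{i\phi_N}),
\tag{1.2}
$$

where the $\phi_a$ are independent and uniform. The matrix $S$ is an independent Brownian motion, started at the identity, on the symmetric, general or self-dual unitary matrices respectively. (The conventions for $\beta=4$ are given in Section 3.4.) We shall allow $S$ to be any unitary matrix, fixed or random, which is independent of $D$. Then (1.2) also covers network models such as that of Chalker and Coddington [3], and the random phase ensembles of quantum graph theory [4].

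Forrester and Nagao [2] computed the correlation between the initial density and the density at time $\tau$ for all $\beta>0$. In Fourier form their result is

$$
\frac1N\Big\langle\sum_j z_j(\tau)^n\sum_k z_k(0)^{-n}\Big\rangle=e^{-\tau n^2/\beta-(N-1)n\tau/2},\qquad n\ge1.
\tag{1.3}
$$

The equal time two-point function is known explicitly for $\beta=2$ [5, 6], and relaxation of the local statistics has been proved for the Gaussian version of the model [7]. In applications, progress through the transition is measured by the spacing distribution, the number variance or the spread of the eigenvectors (see e.g. [8]). Two questions then arise which these results do not answer. Do such indicators move in one direction? And do the spectral and the eigenvector indicators measure the same thing? On the second question, Chalker, Kravtsov and Lerner [9] derived an approximate relation from a Brownian motion model. Bogomolny and Giraud [10] later conjectured that in critical ensembles the information dimension $D_1$ of the eigenvectors and the level compressibility $\chi$ add up to one.

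To state our results, we measure lengths in units of the mean spacing. For $0\le L\le N$ let $\mathcal N(L)$ be the number of points in an arc of angle $2\pi L/N$. It has mean $L$, and we denote its variance by $\Sigma^2(L)$. For $1\le k<N$ let $s_k=N(x_{j+k}-x_j)/2\pi$ be the $k$-th neighbour spacing at a uniformly chosen point. The form factor and the mean entropy of the normalized eigenvectors $u_j$ are

$$
K(n)=\frac1N\Big\langle\Big|\sum_jz_j^n\Big|^2\Big\rangle,\qquad 
\mathcal H=-\frac1N\Big\langle\sum_{j,a}|u_j(a)|^2\log|u_j(a)|^2\Big\rangle .
\tag{1.4}
$$

We write $Y\prec Y'$ (convex order) if $\langle f(Y)\rangle\le\langle f(Y')\rangle$ for every convex $f$. The ordering of $\mathcal N(L)$ implies that of the number variance and of the gap probability $\langle(1-\mathcal N(L))_+\rangle$.

**Theorem 1.** *Let $D,D'$ be diagonal with independent uniform phases, let $S$ be unitary, and let the three be independent. Put*

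$$
U_r=D\,(r+D'S)(1+rD'S)^{-1}\quad(0\le r<1),\qquad U_1=D.
\tag{1.5}
$$

*For all $L$ and $k$, the variables $\mathcal N(L)$ and $s_k$ of $U_r$ are nondecreasing in $r\in[0,1]$ in convex order. In particular, for every ensemble (1.2),*

$$
\mathcal N(L)\prec \operatorname{Binomial}(N,L/N).
\tag{1.6}
$$

When $S$ is drawn from the COE, CUE or CSE, (1.5) is a transition from Poisson statistics at $r=1$ to that ensemble at $r=0$. Up to a diagonal conjugation, the factor multiplying $D$ then has the Poisson kernel distribution, which describes a chaotic cavity entered through barriers with reflection amplitude $r$ [11]. This transition is a close relative of Dyson's. The function $\operatorname{Tr}U_r^n$ is holomorphic in $D'$, so its average over $D'$ is $r^n\operatorname{Tr}D^n$. Hence the correlation (1.3) is replaced by $r^n$. With $r=e^{-(N-1)\tau/2}$, only the diffusive factor $e^{-\tau n^2/\beta}$ is missing.

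**Theorem 2.** *For every ensemble (1.2) the spectrum is almost surely simple, and*

$$
\mathcal H=\frac1N\Big\langle\sum_{j\ne k}\log|z_j-z_k|\Big\rangle
=\sum_{n=1}^\infty\frac{1-K(n)}{n}
=\int_0^{N/2}\frac{L(1-L/N)-\Sigma^2(L)}{(N/\pi)^2\sin^2(\pi L/N)}\,dL .
\tag{1.7}
$$

Thus the two-point function of the eigenvalues determines the mean entropy of the eigenvectors exactly, whatever the matrix $S$. By (1.6) the last integrand is nonnegative.

**Corollary 3.** *(a) The entropy $\mathcal H$ of $U_r$ is nonincreasing in $r$.*

*(b) There is an absolute constant $C$ such that every ensemble (1.2) satisfies*

$$
\Big|\,\mathcal H-\log N+\int_1^{N/2}\frac{\Sigma^2(L)}{L^2}\,dL\,\Big|\le C.
\tag{1.8}
$$

*Consequently, along any sequence of such ensembles with $N\to\infty$, if either of the limits*

$$
D_1=\lim\frac{\mathcal H}{\log N},\qquad 
\chi=\lim\frac1{\log N}\int_1^{N/2}\frac{\Sigma^2(L)}{L}\,\frac{dL}{L}
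$$

*exists then so does the other, and $D_1+\chi=1$.*

For other values of $\beta$ we have no representation (1.2). Its place is taken by a coupling of the Dyson models obtained by varying the initial position of one particle.

**Theorem 4.** *Consider the Dyson model with Poisson initial conditions, for any $\beta>0$, $\tau\ge0$ and $N\ge2$. Then $\mathcal N(L)\prec\operatorname{Poisson}(L)$, and $s_k$ is smaller in convex order than a sum of $k$ independent unit exponentials. Moreover (1.7) and (1.8) hold with $\mathcal H=-\langle\sum_jp_j\log p_j\rangle$. Here $p_j$ is the derivative of $x_j(\tau)$ with respect to the initial position of one particle, in the coupling constructed in Section 4.*

For Dyson's dynamics these theorems compare time $\tau$ only with Poisson statistics. We have not been able to order the spacings at two positive times (see Section 5.2).

The proofs average over one phase at a time. This is spectral averaging, known on the circle as Aleksandrov's disintegration [12]. Combes, Germinet and Klein [14] combined it with interlacing to obtain Minami's estimate [13] and its generalizations, which bound the factorial moments of $\mathcal N(L)$ in Anderson models. That is the closest precedent for (1.6) and for the first part of Theorem 4. For the CUE itself, (1.6) follows from the representation of $\mathcal N(L)$ as a sum of independent Bernoulli variables [15]. Equation (3.5) below is a form of the classical eigenvector–eigenvalue identity [16].

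Theorem 1 is proved in Section 2, Theorem 2 and Corollary 3 in Section 3, and Theorem 4 in Section 4. Section 5 contains checks on the sum rule and a discussion of the dependence on $\tau$.

## 2 Convex ordering

### 2.1 Formalism

By conditioning we may take $S$ fixed. For $\phi\in\mathbb R^N$ write $D(\phi)=\operatorname{diag}(e^{i\phi_a})$. Let $x_j\in[0,2\pi)$ be the eigenphases of $D(\phi)S$, let $\det S=e^{i\alpha}$, and define the integer

$$
\nu(\phi)=\frac1{2\pi}\Big(\alpha+\sum_a\phi_a-\sum_jx_j\Big).
\tag{2.1}
$$

**Lemma 5.** *The function $\nu$ is nondecreasing in each $\phi_a$, and it increases by one when $\phi_a$ increases by $2\pi$. If $\phi(s)$ is a real analytic path with all $\phi_a'(s)>0$, then*

$$
\nu(\phi(\ell))-\nu(\phi(0))=\sum_{0<s\le\ell}\dim\ker\big(1-D(\phi(s))S\big).
\tag{2.2}
$$

*Proof.* Along an analytic path, the eigenphases $\tilde x_j(s)\in\mathbb R$ and the eigenvectors can be chosen analytic. First order perturbation theory gives

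$$
\tilde x_j'=\sum_a\phi_a'\,|u_j(a)|^2 .
\tag{2.3}
$$

Hence $\sum_j\tilde x_j-\sum_a\phi_a$ is constant, and so is $\nu-\sum_j\lfloor\tilde x_j/2\pi\rfloor$. This gives the monotonicity and (2.2). The increment over a period is immediate from (2.1). ∎

### 2.2 Convexity in the phase increments

**Lemma 6.** *Let $f$ be convex and let $\psi$ be uniform on $[0,2\pi)^N$. Then*

$$
G(m)=\big\langle f\big(\nu(\psi+2\pi m)-\nu(\psi)\big)\big\rangle,\qquad m\in\mathbb R^N,
$$

*is convex in each $m_a$ separately.*

*Proof.* Fix the components of $\psi$ and $m$ other than the $a$-th, and put $y=\psi_a/2\pi$. By Lemma 5 there are constants $c,c'$, which do not depend on $m_a$, such that

$$
\nu(\psi)=\lfloor y+c\rfloor,\qquad \nu(\psi+2\pi m)=\lfloor y+m_a+c'\rfloor
$$

for almost every $y$. The difference takes the two integer values adjacent to its mean $m_a+c'-c$. The average over $y$ is therefore $\bar f(m_a+c'-c)$, where $\bar f$ is the piecewise linear interpolation of $f$ between the integers. This is convex in $m_a$, and it remains so after averaging over the other phases. ∎

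### 2.3 Proof of Theorem 1

Write $D=D(\phi)$ and $V=D(\phi')S$, and let $r<1$. With $b_r(w)=(w-r)/(1-rw)$ we have

$$
(1-U_r)(1+rV)=(1-rD)\big(1-b_r(D)V\big).
\tag{2.4}
$$

So $1-U_r$ and $1-b_r(D)V$ have kernels of the same dimension. Write $b_r(e^{iy})=e^{i\Theta(y)}$, where $\Theta'(y)=(1-r^2)/|1-re^{iy}|^2$.

Put $\ell=2\pi L/N$ and count the eigenvalues of $U_r$ in the arc $\{e^{-is}:0<s\le\ell\}$. Apply (2.4) with $e^{is}D$ in place of $D$, and then apply (2.2) to the path $\phi_a'+\Theta(\phi_a+s)$. This gives

$$
\mathcal N(L)=\nu(\psi+2\pi m)-\nu(\psi),\qquad \psi_a=\phi'_a+\Theta(\phi_a),\qquad m_a=\omega(re^{i\phi_a}),
$$

where

$$
\omega(\zeta)=\frac1{2\pi}\int_0^\ell\frac{1-|\zeta|^2}{|1-\zeta e^{is}|^2}\,ds .
$$

Given $\phi$, the vector $\psi$ is uniform modulo $2\pi$. Therefore

$$
\langle f(\mathcal N(L))\rangle=\big\langle G\big(\omega(re^{i\phi_1}),\dots,\omega(re^{i\phi_N})\big)\big\rangle .
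\tag{2.5}
$$

The function $\omega$ is bounded and harmonic in the unit disc, and its boundary values are the indicator of an arc of angle $\ell$. Since $G(m)=f(\sum_am_a)$ for $m\in\{0,1\}^N$, formula (2.5) also holds at $r=1$.

For $r<r'$, the value $\omega(re^{i\phi})$ is the Poisson average of $\omega$ over the circle of radius $r'$. By Jensen's inequality and Lemma 6, replacing $r$ by $r'$ in one argument of (2.5) cannot decrease the right hand side. Changing the arguments one at a time proves the ordering of $\mathcal N(L)$. Since $U_0$ is distributed as $DS$, we obtain (1.6).

For the spacings, note that $(\mathcal N(L)-k)_+$ is the number of strings of $k+1$ consecutive points contained in the arc. Averaging over the position of the arc gives, for any rotation invariant configuration,

$$
\langle(\mathcal N(L)-k)_+\rangle=\langle(L-s_k)_+\rangle,\qquad 0\le L\le N .
\tag{2.6}
$$

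Since $0\le s_k\le N$ and $\langle s_k\rangle=k$, the ordering of these quantities for all $L$ is equivalent to the convex ordering of $s_k$. ∎

## 3 The sum rule

### 3.1 Pencils

We first isolate the structure that results from varying a single phase. A *pencil* of degree $N$ is a pair of polynomials $(A,B)$ such that:

- $A$ is monic of degree $N$, $A(0)=0$, and $\deg B<N$;
- for every $|w|=1$, all zeros of $A+wB$ lie on the unit circle.

Denote this multiset of zeros by $X_w$. Necessarily $|B(0)|=1$, and the zeros of $g=\gcd(A,B)$ lie on the circle.

The rational function $b=-A/B$ can have modulus one only on the circle, and it satisfies $b(0)=0$ and $b(\infty)=\infty$. It is therefore a finite Blaschke product, and

$$
b(e^{ix})=e^{i\vartheta(x)},\qquad\vartheta'>0 .
$$

In particular $B$ has no zeros in the open disc.

The configuration $X_w$ consists of the zeros of $g$ and the solutions of $b(z)=w$. Let $p_j$ be the velocity of the $j$-th point with respect to $\arg w$. Then $p_j=0$ for the zeros of $g$, and $p_j=1/\vartheta'(x_j)$ for the other points. The product of the points is proportional to $w$, so $\sum_jp_j=1$.

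We say that a rotation invariant random configuration $X$ is *represented* by a random pencil if, for $w$ uniform and independent of the pencil,

$$
\frac1N\Big\langle\sum_{z_j\in X}F(z_j,X)\Big\rangle=\Big\langle\sum_{z_j\in X_w}p_j\,F(z_j,X_w)\Big\rangle
\tag{3.1}
$$

for all bounded measurable $F$. In particular $X_w$ is distributed as $X$.

As $w$ goes once round the circle, the moving points together sweep out the circle exactly once. Write $X^x=X_{b(e^{ix})}$ for the member of the pencil that passes through $e^{ix}$. A change of variables turns (3.1) into

$$
\frac1N\Big\langle\sum_{z_j\in X}F(z_j,X)\Big\rangle=\Big\langle\int_0^{2\pi}F(e^{ix},X^x)\,\frac{dx}{2\pi}\Big\rangle .
\tag{3.2}
$$

### 3.2 Explicit formulas

**Proposition 7.** *Suppose that $X$ is represented by a random pencil. Then its points are almost surely distinct, and $\mathcal N(L)\prec\operatorname{Poisson}(L)$. The spacing $s_k$ is smaller in convex order than a sum of $k$ independent unit exponentials. Furthermore, (1.7) and (1.8) hold with $\mathcal H=-\langle\sum_jp_j\log p_j\rangle$.*

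*Proof.* For all but finitely many $x$, the point $e^{ix}$ is a simple point of $X^x$. By (3.2) the points of $X$ are almost surely distinct.

*Comparison with the Poisson distribution.* Consider the arc $(x,x+\ell]$ with $\ell=2\pi L/N<2\pi$. For any $w$, it contains at least $\lfloor(\vartheta(x+\ell)-\vartheta(x))/2\pi\rfloor$ solutions of $b=w$, with equality when $w=b(e^{ix})$. So $X^x$ has no more points in this arc than $X_w$ has. By (3.2),

$$
\Pr(s_k\le L)\le\Pr(\mathcal N(L)\ge k).
\tag{3.3}
$$

Put $v_k(L)=\langle(\mathcal N(L)-k)_+\rangle$. By (2.6) and (3.3), for $k\ge1$ and almost every $L$,

$$
v_k'\le v_{k-1}-v_k,\qquad v_k(0)=0,\qquad v_0(L)=L .
\tag{3.4}
$$

The Poisson distribution satisfies (3.4) with equality. Multiplying by $e^L$ and using induction on $k$ shows that $v_k$ is at most its Poisson value. This proves the ordering of $\mathcal N(L)$.

By (2.6), it also bounds $\langle(L-s_k)_+\rangle$ by its Poisson value for $L\le N$. For $L>N$ that bound follows from Jensen's inequality. This proves the ordering of $s_k$.

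*The first equality in (1.7).* Let $z=e^{ix}$ not be a zero of $g$. The monic polynomial with zeros $X^x$ is $-B(\zeta)\big(b(\zeta)-b(z)\big)$. Differentiating at $\zeta=z$ gives

$$
\prod_{z_k\in X^x,\ z_k\ne z}|z-z_k|=|B(z)|\,\vartheta'(x).
\tag{3.5}
$$

The logarithm of the left hand side is bounded above, so (3.2) applies to it by monotone convergence. Thus

$$
\frac1N\Big\langle\sum_{j\ne k}\log|z_j-z_k|\Big\rangle=\Big\langle\int_0^{2\pi}\big(\log|B(e^{ix})|+\log\vartheta'(x)\big)\frac{dx}{2\pi}\Big\rangle .
$$

By Jensen's formula the first term integrates to $\log|B(0)|=0$. Undoing the change of variables identifies the second term with $-\langle\sum_jp_j\log p_j\rangle$. In particular the variables $\log|z_j-z_k|$ are integrable.

*The second equality.* We use

$$
\log|z_j-z_k|=-\sum_{n\ge1}\frac{\cos n(x_j-x_k)}n,\qquad 
\sum_{j\ne k}\cos n(x_j-x_k)=\Big|\sum_jz_j^n\Big|^2-N .
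$$

The partial sums of the series are bounded in modulus by a constant multiple of $1+\big|\log|z_j-z_k|\big|$. The equality follows by dominated convergence.

*The third equality.* Let $d_{jk}\in(0,\pi]$ be the angular distance between $z_j$ and $z_k$. For $\ell=2\pi L/N\le\pi$, rotation invariance gives

$$
\langle\mathcal N(L)(\mathcal N(L)-1)\rangle=\frac1{2\pi}\Big\langle\sum_{j\ne k}(\ell-d_{jk})_+\Big\rangle .
$$

We also have

$$
-\log\sin\frac d2=\int_0^\pi\frac{(\ell-d)_+}{4\sin^2(\ell/2)}\,d\ell ,
$$

because the two sides have the same second derivative in $d$, and both vanish together with their first derivatives at $d=\pi$. By Tonelli's theorem,

$$
-\Big\langle\sum_{j\ne k}\log\frac{|z_j-z_k|}2\Big\rangle=\frac\pi2\int_0^\pi\frac{\langle\mathcal N(L)(\mathcal N(L)-1)\rangle}{\sin^2(\ell/2)}\,d\ell .
$$

Subtract this from the same formula for independent points, for which $\langle\log|z_j-z_k|\rangle=0$ and the number variance is $L(1-L/N)$. Changing variables from $\ell$ to $L$ completes the proof of (1.7).

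*The estimate (1.8).* On $(0,N/2]$ the weight in (1.7) equals $L^{-2}+O(N^{-2})$. The numerator has modulus at most $L$, since $0\le\Sigma^2(L)\le L$. It also has modulus at most $L^2$, being the difference of two factorial moments that lie in $[0,L^2]$. So the range $L\le1$, the correction $O(N^{-2})$ and the term $L^2/N$ each contribute $O(1)$. What remains is $\int_1^{N/2}(L-\Sigma^2(L))L^{-2}\,dL$, which gives (1.8). ∎

### 3.3 Proof of Theorem 2 and Corollary 3

Fix an index $a$. Expansion along the $a$-th row gives

$$
\det(z-DS)=A(z)+e^{i\phi_a}B(z),
$$

where $(A,B)$ is a pencil that does not depend on $\phi_a$. By (2.3),

$$
\sum_jp_j\,\delta_{z_j}=\sum_j|u_j(a)|^2\,\delta_{z_j}.
$$

Now choose $a$ uniformly at random. Since $\sum_a|u_j(a)|^2=1$, this random pencil satisfies (3.1). Proposition 7 shows that the spectrum is simple, so $p_j=|u_j(a)|^2$ and the two meanings of $\mathcal H$ agree. This proves Theorem 2 and Corollary 3(b).

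Each $U_r$ has the form (1.2). Corollary 3(a) therefore follows from (1.7) and the monotonicity of $\Sigma^2(L)$ given by Theorem 1. ∎

### 3.4 The case $\beta=4$

Here $S$ is self-dual of size $2N$, and each phase in $D$ and $D'$ is repeated on a Kramers pair of basis vectors. The matrices $DS$ and $U_r$ are diagonally conjugate to self-dual matrices, so their eigenvalues are doubly degenerate. We count each eigenvalue once, and $|u_j(a)|^2$ denotes the weight on the $a$-th pair.

Let $J$ be the standard symplectic matrix. The monic polynomial whose zeros are the $N$ eigenvalues of $DS$ is

$$
e^{i(\phi_1+\dots+\phi_N)}\operatorname{Pf}\big((zD^{-1}-S)J\big).
$$

This again has the form $A+e^{i\phi_a}B$ with $(A,B)$ a pencil. Formula (2.3) is unchanged, $e^{i\alpha}$ becomes the product of the $N$ eigenvalues of $S$, and the dimensions in (2.2) are halved. With these conventions the proofs above apply as written.

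## 4 General $\beta>0$

By Proposition 7, Theorem 4 will follow once the Dyson model is represented by a random pencil. We construct a Markov evolution of pencils under which every $X_w$ performs Dyson's motion. Related constructions on the line are the joint motion of two consecutive minors [17] and the eigenvector moment flow [18].

### 4.1 Dynamics of pencils

Let $\mathcal P$ be the set of pencils of degree $N$. A matrix $U\in U(N)$ determines a pencil through

$$
\det(z-D_wU)=A(z)+wB(z),\qquad D_w=\operatorname{diag}(w,1,\dots,1).
\tag{4.1}
$$

With $P=A+B$, Cramer's rule gives $A/(zP)=\big((z-U)^{-1}\big)_{11}$. For an arbitrary pencil, a computation of residues gives

$$
\frac{A(z)}{zP(z)}=\frac{b(z)}{z(b(z)-1)}=\sum_{z_j\in X_1}\frac{p_j}{z-z_j}.
$$

Thus a pencil is equivalent to a spectrum together with the spectral measure of the first basis vector. It follows that (4.1) maps $U(N)$ onto $\mathcal P$, so $\mathcal P$ is compact. Two matrices give the same pencil exactly when they are conjugate by a unitary matrix fixing that vector.

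Let $\Delta$ be the Laplacian on $U(N)$,

$$
\Delta F(U)=\sum_Y\frac{d^2}{ds^2}F(Ue^{isY})\Big|_{s=0},
$$

where $Y$ runs over an orthonormal basis of Hermitian matrices. On class functions it acts as $\mathcal D+2\mathcal F$ [1]. Since $\Delta$ commutes with conjugations, it maps any polynomial in the coefficients of $(A,B)$ and their conjugates to a continuous function on $\mathcal P$.

For the elementary symmetric polynomials $e_k$ we have

$$
\mathcal De_k=-k\,e_k,\qquad \mathcal Fe_k=-\tfrac12k(N-k)\,e_k .
\tag{4.2}
$$

Let $\hat{\mathcal F}$ be the linear vector field that multiplies the coefficients of $z^{N-k}$ in $A$ and $B$ by $-\frac12k(N-k)$. Define

$$
\hat{\mathcal D}=\Delta-2\hat{\mathcal F},\qquad \hat{\mathcal L}=\frac1\beta\hat{\mathcal D}+\hat{\mathcal F}.
\tag{4.3}
$$

For each $w$, the operator $\hat{\mathcal L}$ acts as $\mathcal L$ on functions of $A+wB$. It also commutes with the map $B\mapsto wB$.

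**Lemma 8.** *If a real polynomial $F$ attains its maximum over $\mathcal P$ at $(A,B)$, then $\hat{\mathcal L}F(A,B)\le0$.*

*Proof.* By (4.2), the flow of $\hat{\mathcal F}$ moves the zeros of each $A+wB$ according to

$$
\dot x_j=\frac12\sum_{k\ne j}\cot\frac{x_j-x_k}2 .
$$

This flow increases $\prod_{j<k}|z_j-z_k|$, so simple zeros stay simple and on the circle for all positive times. By continuity, multiple zeros also stay on the circle. Hence the forward flow preserves $\mathcal P$, and $\hat{\mathcal F}F\le0$ at the maximum.

If $A$ and $B$ are coprime, the zeros are simple uniformly in $w$. The flow can then also be run backwards for a short time within $\mathcal P$. At such a maximum $\hat{\mathcal F}F=0$, and so $\hat{\mathcal D}F=\Delta F\le0$.

In general write $(A,B)=(gA_0,gB_0)$, where $(A_0,B_0)$ is a coprime pencil of degree $M$ and $g=\prod_{l=1}^{N-M}(z-e^{iy_l})$. Put $\tilde F(A_0,B_0,y)=F(gA_0,gB_0)$, and let $\hat{\mathcal D}_M$ be the operator (4.3) for degree $M$. We claim that

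$$
\hat{\mathcal D}F=\Big(\hat{\mathcal D}_M+\sum_l\frac{\partial^2}{\partial y_l^2}\Big)\tilde F .
\tag{4.4}
$$

Both sides are second order in $F$ and vanish on constants. So it is enough to compare their second order parts and their values on the coefficients.

Represent the pencil by $U=U_0\oplus e^{iy_1}\oplus\dots\oplus e^{iy_{N-M}}$. The first derivative of (4.1) vanishes in every direction $Y$ whose diagonal blocks are zero. The remaining directions are those of $U_0$ and of the $y_l$. Hence the second order parts agree.

The coefficients of $z^{N-k}$ in $A$ and $B$ are linear combinations of matrix elements of $\wedge^kU$. Like the character $e_k$, they are eigenfunctions of $\Delta$ with eigenvalue $-k-k(N-k)$. So $\hat{\mathcal D}$ multiplies them by $-k$, which means that it acts on $A$ and $B$ as $z\partial_z-N$. The right hand side of (4.4) sends $gA_0$ to

$$
g\,(z\partial_z-M)A_0+A_0\,\big(z\partial_z-(N-M)\big)g=(z\partial_z-N)(gA_0),
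$$

and similarly for $gB_0$. This proves (4.4).

At a maximum of $F$, the function $\tilde F$ is also maximal. By the coprime case, every term on the right hand side of (4.4) is then nonpositive. Thus $\hat{\mathcal D}F\le0$, and the lemma follows. ∎

We now use the following standard result [19, Theorem 4.5.4]. On a compact metric space, a densely defined operator on the continuous functions which annihilates constants and obeys the positive maximum principle has a solution to its martingale problem, for every initial distribution.

Let $(A_\tau,B_\tau)$ be such a solution for $\hat{\mathcal L}$, started from the pencil of $\operatorname{diag}(1,e^{i\phi_2},\dots,e^{i\phi_N})$ with independent uniform phases. For each $w$, the zeros of $A_\tau+wB_\tau$ are distributed as the Dyson model started from $w,e^{i\phi_2},\dots,e^{i\phi_N}$. This is the coupling referred to in Theorem 4.

### 4.2 Proof of Theorem 4

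It remains to verify (3.1). For integers $c,d\ge0$, let $\mathcal V_{c,d}$ be the finite dimensional space spanned by the functions

$$
(\det U)^{-c}\,(U^k)_{11}\,\Phi(U),\qquad 0\le k\le d,
\tag{4.5}
$$

where $\Phi$ is a homogeneous symmetric polynomial of degree $d-k$ in the eigenvalues. Let $TF$ denote the sum of $F$ over the $N$ conjugations of $U$ that interchange the indices $1$ and $a$. Thus $T$ replaces $(U^k)_{11}$ by $\operatorname{Tr}U^k$. Equivalently, it replaces $A(z)$ by $zP'(z)$.

The identities $\sum_YYQY=(\operatorname{Tr}Q)\,1$ and $\sum_YY\operatorname{Tr}(YQ)=Q$ show that $\Delta$ preserves $\mathcal V_{c,d}$. It commutes with $T$, since it commutes with conjugations.

From $A/(zP)=\big((z-U)^{-1}\big)_{11}$ we see that $\mathcal V_{c,d}$ is also spanned by products of $(\det U)^{-c}$, one coefficient of $A$, and coefficients of $P$, with total degree $d$. These products are eigenfunctions of $\hat{\mathcal F}$. The map $T$ replaces a coefficient of $A$ by a multiple of the corresponding coefficient of $P$, and so it preserves the eigenvalue. Therefore

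$$
\hat{\mathcal L}\,\mathcal V_{c,d}\subset\mathcal V_{c,d},\qquad T\hat{\mathcal L}=\mathcal LT\quad\text{on }\mathcal V_{c,d}.
$$

Take $w$ uniform and independent. Then $(A_\tau,wB_\tau)$ solves the same martingale problem, started from the pencil of $D$. The entries of $D$ are exchangeable. So for $F\in\mathcal V_{c,d}$,

$$
\langle F(A_\tau,wB_\tau)\rangle
=\big\langle(e^{\tau\hat{\mathcal L}}F)(D)\big\rangle
=\frac1N\big\langle(Te^{\tau\hat{\mathcal L}}F)(D)\big\rangle
=\frac1N\big\langle(e^{\tau\mathcal L}TF)(D)\big\rangle
=\frac1N\langle TF\rangle_\tau .
$$

Since $(U^k)_{11}=\sum_jp_jz_j^k$, this is (3.1) for the test functions $z^k\Phi(X)$, with $k\ge0$ and $\Phi$ a symmetric Laurent polynomial. Complex conjugation gives the case $k<0$. By the Stone–Weierstrass theorem these functions determine the two measures in (3.1). Proposition 7 now yields Theorem 4. ∎

## 5 Discussion

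### 5.1 Entropy and compressibility

The sum rule can be checked in three cases.

- For diagonal $S$ we have $K(n)=1$ and $\mathcal H=0$.
- For a cyclic shift, the eigenvalues are equally spaced and the eigenvectors have constant modulus. The first two members of (1.7) both equal $\log N$.
- For the circular ensembles, the $|u_j(a)|^2$ have the Dirichlet distribution with parameters $\beta/2$. Its mean entropy is $\Psi(\beta N/2+1)-\Psi(\beta/2+1)$, where $\Psi=\Gamma'/\Gamma$. The same value results from applying $(2/N)\,\partial_\beta\log$ to the partition function $\Gamma(\beta N/2+1)/\Gamma(\beta/2+1)^N$.

At the delocalized end, (1.8) says that $\mathcal H=\log N-O(1)$ if and only if $\int_1^{N/2}\Sigma^2(L)L^{-2}\,dL=O(1)$. For the ensembles (1.2), delocalization and spectral rigidity in these senses are therefore the same property.

Suppose that $\Sigma^2(L)/L$ tends to a constant whenever $L\to\infty$ and $L/N\to0$, as is expected at a critical point. Then that constant is the $\chi$ of Corollary 3, and we obtain the relation conjectured in [10].

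Without such uniformity, the average over scales is needed. For example, let $S$ be a direct sum of $\sqrt N$ cyclic shifts of length $\sqrt N$. Then $\mathcal H=\frac12\log N$, while $\Sigma^2(L)\to L$ for each fixed $L$.

We do not prove that the limits in Corollary 3 exist for any particular critical model. Nor do we treat Hermitian ensembles, since the proof uses the uniform distribution of the phases.

### 5.2 Dependence on $\tau$

Some averages in the Dyson model are monotone in $\tau$ for all $\beta>0$, by the Jack polynomial theory used in [2]. For a positive integer $m$,

$$
\prod_j|1+z_j|^{2m}=e_N^{-m}\Big(\sum_ke_k\Big)^{2m}.
$$

The coefficients in the Pieri formula are nonnegative [20, Chapter VI]. So this function is a nonnegative combination of the eigenfunctions $e_N^{-m}P_\kappa^{(2/\beta)}$ of $\mathcal L$.

The Poisson average of such an eigenfunction is the coefficient of $(z_1\cdots z_N)^m$ in $P^{(2/\beta)}_\kappa$. This is nonnegative by the tableau formula [20, Chapter VI]. The eigenvalues of $\mathcal L$ are nonpositive. Hence, with Poisson initial conditions, every even moment of the modulus of the characteristic polynomial on the unit circle is completely monotone in $\tau$.

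This argument does not apply to convex functions of $\mathcal N(L)$. We conjecture that $\mathcal N(L)$ is nevertheless nonincreasing in $\tau$ in convex order, for all $\beta>0$ and all $N$. By (2.6) and (1.7), the same would then hold for the spacings, and $\mathcal H$ would be nondecreasing in $\tau$. Theorem 1 and Corollary 3 establish these statements for the transition (1.5).
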